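# The Communication Cost of Fast Rates in Distributed Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Acharya, De Sa, Foster and Sridharan (2019) showed that $m$ machines holding $N$ examples can learn at the fast rate $1/N$ with communication logarithmic in the dimension $d$. They assume $\ell_1$-bounded weights, $\ell_q$-bounded gradients, and restricted strong convexity in the dual norm $\ell_p$. Their protocol sends $O(N^{2q-2}m^{2q-1}\log d)$ bits.

We determine the optimal cost up to logarithmic factors. In high dimension, $\widetilde\Theta((Nm)^{q/2})$ bits are necessary and sufficient for the last machine to attain the fast rate. Thus polynomial growth in the sample size is unavoidable, even if the model is never transmitted. This growth disappears when curvature is measured in any stronger norm $\ell_r$, $r<p$. The cost then saturates at $\widetilde\Theta(m^{pr/(2(p-r))})$, although describing a good model still takes polynomially many bits in $N$. Both statements follow from one formula that also covers every dimension and sparsity level. The lower bound allows arbitrary interaction, and the matching protocol visits each machine once.

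## 1 Introduction

Suppose that each of $m$ machines draws $n$ independent examples from a distribution $\mathcal D$, and let $N=mn$. The machines want to minimize a convex risk $L(w)=\mathbb E_{z\sim\mathcal D}\,\ell(w,z)$ over a set $\mathcal W\subseteq\mathbb R^d$, as accurately as a learner who holds all $N$ examples.

Acharya et al. (2019) showed that this can take far fewer than $d$ bits. They assume that $\mathcal W$ lies in an $\ell_1$ ball and that gradients lie in an $\ell_q$ ball, with $2\le q<\infty$. Their sparsified mirror descent attains the slow rate $N^{-1/2}$ with $\widetilde O(m^{2q-1})$ bits, plus one final message describing the model. Up to logarithms, the cost of coordinating the machines does not depend on how much data they hold.

Their result for fast rates lacks this property. Under restricted strong convexity (RSC) in $\ell_p$, where $1/p+1/q=1$, their Theorem 5 attains excess risk $O(1/N)$ with $\widetilde O(N^{2q-2}m^{2q-1})$ bits. They observe that this bound is also polynomial in the scale parameters, and they close by asking for matching upper and lower bounds on communication. We answer that question for fast rates:

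> *How many bits does the rate $1/N$ require, and must that number grow with the amount of data on each machine?*

### 1.1 Which Norm Measures Curvature?

The answer depends on the norm in the RSC assumption. Suppose that the risk grows quadratically in $\|w-w^\star\|_r$ for some $r\in[1,p]$. The case $r=p$ is the one in their theorem. The case $r=1$ arises in sparse regression. Every such $r$ gives the statistical rate $1/N$, but the communication costs differ.

The table gives the optimal cost for large $d$ and constant scale parameters, ignoring logarithms. The earlier bound is $N^{2q-2}m^{2q-1}$ in every row.

| Assumption | Model is produced by | Optimal number of bits |
|---|---|---|
| RSC in $\ell_p$ | a server without data | $N^q$ |
| RSC in $\ell_p$ | the last machine | $(Nm)^{q/2}$ |
| RSC in $\ell_p$, $s$-sparse minimizer | the last machine | $\min\{s,N^{q/2}\}\,m^{q/2}$ |
| RSC in $\ell_r$, $r<p$ | the last machine | $\min\{m^{pr/(2(p-r))},(Nm)^{q/2}\}$ |
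| RSC in $\ell_1$ | the last machine | $m^{q/2}$ |

### 1.2 Contributions

Our main result, Theorem 1, characterizes the cost jointly in $m$, $n$, $d$, the sparsity and the scale parameters. It has two parts.

- **A lower bound.** One family of separable losses gives the bound in every regime, against fully interactive protocols. Under RSC in $\ell_p$, merely beating one machine by a large constant factor takes $\Omega(n^{q/2})$ bits in high dimension.
- **A matching serial protocol.** It loses no logarithmic factor in the risk. For $r<p$ the budget can be too small to transmit any good model, so the usual restart scheme is unavailable. We instead post a short sketch of the model. Each machine decodes it by alternating sparse recovery with learning on its own data.

For the sparse regression problem of Acharya et al., with the sparsity and restricted eigenvalue held fixed, this reduces total communication from $\widetilde O(N^{2q-2}m^{2q-1})$ to $\widetilde O(m^{q/2})$.

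Section 2 states the characterization and the lower bound. Section 3 gives the protocol. Complete proofs are in the appendices.

### 1.3 Related Work

The closest work is Acharya et al. (2019). We know of no published improvement of their fast-rate bound. Lower bounds linear in $d$ are known for sparse problems with noise of constant size in each coordinate (Shamir, 2014; Steinhardt and Duchi, 2015; Braverman et al., 2016). We use Shamir's hide-and-seek problem. Our Lemma 2 is a variant of the distributed data processing and direct sum arguments of Braverman et al. and Garg et al. (2014). The new step in the lower bound is the embedding of that problem into risks with prescribed curvature.

Other work studies the compression of individual gradients (see Mayekar, 2023) and the bit complexity of minimizing sums of unrelated local objectives (Alistarh and Korhonen, 2020; Ghadiri et al., 2024). Amiraz et al. (2021) and Fonseca and Nadler (2023) obtain sublinear communication when the nonzero coefficients are large enough. We make no such assumption.

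Our protocol borrows several ideas:

- Restarts under strong convexity follow Juditsky and Nesterov (2014). Juditsky et al. (2023) combine restarts with hard thresholding.
- Treating a local pass as one gradient for an outer method is common in federated learning (Reddi et al., 2021). Our local pass uses the duality between reward and regret (McMahan and Orabona, 2014).
- Sampling coordinates by squared magnitude inside exponential weights follows Clarkson et al. (2012).
- The sketch is CountSketch (Charikar et al., 2002). Decoding relative to the receiver's own estimate is the Wyner–Ziv principle, which Mayekar et al. (2021) apply to mean estimation.

## 2 Fast Rates: Fundamental Limits

### 2.1 Preliminaries

**Protocols.** Messages are written on a board that all machines can read. In a *serial* protocol, machines $1,\dots,m$ write once each, in order, with message lengths fixed in advance. This is the model of Acharya et al. In an *interactive* protocol, the board determines who writes the next bit, and shared randomness is free. A $T$-bit protocol writes at most $T$ bits on every input.

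Machine $m$ computes the output $\widehat w$ from the board and its own data. Section 3.2 accounts for the additional cost of publishing $\widehat w$.

**Problems.** Fix $q\in[2,\infty)$, its conjugate $p$, and $r\in[1,p]$. Let $d\ge2$ and $1\le s\le d$. A *problem* is a pair $(\mathcal W,\ell)$ known to all machines. The set $\mathcal W$ is closed, convex and contained in $\{\|w\|_1\le B\}$. Each $\ell(\cdot,z)$ is convex and $R$-Lipschitz in $\ell_p$ on $\mathcal W$, which holds if its subgradients have $\ell_q$ norm at most $R$.

**Assumption 1.** The risk has a minimizer $w^\star$ over $\mathcal W$ with at most $s$ nonzero entries, and
$$\mathcal E(w):=L(w)-L(w^\star)\ \ge\ \tfrac\gamma2\|w-w^\star\|_r^2\qquad\text{for all }w\in\mathcal W.$$

We call such a distribution *admissible*. For $r=p$ and $s=d$, this follows from the RSC assumption of Acharya et al. by first-order optimality. Our hard instances have $\nabla L(w^\star)=0$, so they satisfy their form of the assumption too.

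Let $\lambda=\gamma B/R$ and $\alpha=1/r-1/p$. Define
$$\sigma=\min\big\{\lambda^2N,\ \ s^{2-2/r},\ \ m^{(1-1/r)/\alpha}\big\},\qquad T^\star=\min\big\{(m\sigma)^{q/2},\ \ m\sigma\,d^{1-2/q}\big\},$$
where the third term of $\sigma$ is omitted if $r=p$. We assume $\lambda^2N\ge1$. This says that the fast rate $R^2/(\gamma N)$ is at least as good as the slow rate $BR/\sqrt N$.

**Theorem 1.** *The fast rate costs $\widetilde\Theta(T^\star)$ bits, in the following sense.*

*(a) Every problem has a serial protocol with $O(T^\star\log^4(dN))$ bits whose output lies in $\mathcal W$ and satisfies $\mathbb E\,\mathcal E(\widehat w)\le C_qR^2/(\gamma N)$ for all admissible $\mathcal D$. The constant $C_q$ depends only on $q$.*

*(b) Let $A\ge1$, let $d\ge2^{13}$, and let $m$ be large enough in terms of $A$. Suppose that every problem has an interactive $T$-bit protocol with $\mathbb E\,\mathcal E(\widehat w)\le AR^2/(\gamma N)$ for all admissible $\mathcal D$. Then $T\ge c\,T^\star/\log^{c'}(2m)$, where $c,c'>0$ depend only on $A,q,r$.*

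Measuring $w$ in units of $R/\gamma$ and the loss in units of $R^2/\gamma$ gives $R=\gamma=1$ and $B=\lambda$. We use this normalization from now on. Since $\frac12\|w-w^\star\|_r^2\le\mathcal E(w)\le\|w-w^\star\|_p\le\|w-w^\star\|_r$, we have
$$\|w-w^\star\|_r\le2\quad\text{and}\quad\mathcal E(w)\le2\qquad\text{on }\mathcal W.\tag{1}$$

### 2.2 Impossibility

Part (b) follows from a tradeoff between risk and communication.

**Theorem 2.** *Let $d\ge2^{13}$ and $T\ge1$. There is a problem on which every interactive $T$-bit protocol has, for some admissible $\mathcal D$,*
$$\mathbb E\,\mathcal E(\widehat w)\ \ge\ c_0\min\big\{(s\wedge T)^{2-2/r}\mu^2,\ \lambda\mu\big\},\qquad\mu^2=\frac{(T\wedge d)^{1-2/q}}{nT\log(2m)}.$$
*Here $c_0\in(0,1)$ is absolute. The loss is defined on all of $\mathbb R^d$, and $\widehat w$ need not lie in $\mathcal W$.*

The construction hides one slightly biased gradient coordinate in each of several blocks. The set $\mathcal W$ is a product of simplices, one for each block. Any move away from the optimal vertex must take mass from a hidden coordinate. Euclidean curvature therefore yields $\ell_r$ curvature, with a loss that depends on the number of blocks but not on their size.

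When the minimizer may be dense, a counting argument removes the logarithm.

**Proposition 1.** *If $T\le s$ and $d\ge2^{13}T$, then Theorem 2 holds with $\mu^2=T^{-2/q}/n$. If, in addition, $\widehat w$ must be computed from the board alone, then it holds with $\mu^2=T^{-2/q}$.*

For $r=p$, the first bound reads
$$\mathbb E\,\mathcal E(\widehat w)\ge c_0\min\Big\{\frac1n,\ \frac{\lambda}{\sqrt n\,T^{1/q}}\Big\}.$$
So the risk stays at the single-machine level $1/n$ until $T$ reaches $(\lambda^2n)^{q/2}$, however many machines take part. In particular, polynomial dependence on the scale parameters is necessary.

## 3 Anchored Local Descent

### 3.1 The Protocol

Let $P$ be the $\ell_p$ projection onto $\mathcal W$, and let $\varphi$ be the gradient of $\frac12\|\cdot\|_q^2$. Extend the loss to $\mathbb R^d$ by
$$\bar\ell(w,z)=\tfrac12\Big(\min_{w'\in\mathcal W}\big\{\ell(w',z)+\|w-w'\|_p\big\}+\|w-Pw\|_p\Big).$$
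This function is convex and $1$-Lipschitz in $\ell_p$. It satisfies $2\bar\ell(w,z)\ge\ell(Pw,z)$, with equality on $\mathcal W$.

The basic step turns a batch of examples into one vector $g$, which acts as a gradient at an *anchor* $u$.

> **Algorithm 1 (Local pass).**
> **Input:** anchor $u$, scale $\rho>0$, fresh examples $z_1,\dots,z_{n'}$.
>
> Set $G_0=0$, and write $x_t=\|G_t\|_q^2+(q+1)(n'-t)$. For $t=1,\dots,n'$:
> - Set $w_t=u-4\rho\,(n')^{-3/2}(x_{t-1}-2)\,\varphi(G_{t-1})$.
> - Take $\nabla_t\in\partial\bar\ell(w_t,z_t)$ and set $G_t=G_{t-1}+\nabla_t$.
>
> Return $g=G_{n'}/\sqrt{n'}$ and $\bar w=P\big(\frac1{n'}\sum_tw_t\big)$.

The protocol runs in phases of doubling length. Between phases, one machine, the *leader*, holds the current model $c$. Let $\varepsilon_k=C_\star/(n2^k)$ for a large constant $C_\star$ depending on $q$.

> **Algorithm 2 (Anchored local descent).**
> Use the last $2^{\lfloor\log_2m\rfloor}$ machines. The first of them learns a model $c$ from its own data (Lemma 5) and becomes the leader.
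>
> For $k=1,\dots,\lfloor\log_2m\rfloor$, take the next $M=2^{k-1}$ machines and set $\rho=\sqrt{\varepsilon_{k-1}/M}$.
> 1. The leader posts a handoff message for $c$ (Lemma 6) and a uniform $I\in\{1,\dots,M\}$.
> 2. The last $I$ of these $M$ machines play rounds $i=1,\dots,I$. The machine playing round $i$:
>    - computes a center $c_i$ from the handoff message and $\lfloor n/2\rfloor$ of its examples;
>    - computes a displacement $\Delta_i$ from the earlier messages of this phase (Lemma 4);
>    - runs Algorithm 1 on its other examples, with anchor $c_i+\rho\Delta_i$ and scale $\rho$, to get $(g_i,\bar w_i)$;
>    - posts a compressed version of $g_i$ (Lemma 4).
> 3. The last machine of the phase becomes the leader, with $c=\bar w_I$.
>
> Machine $m$ outputs $c$.

**Theorem 3.** *Algorithm 2 has the guarantees stated in Theorem 1(a).*

**Proof sketch.** There are three steps.

- *A local pass earns a bonus.* The excess risk of $\bar w$ is controlled by $\langle g,u-w^\star\rangle-\rho\|g\|_q^4$. The negative quartic term pays for errors in the anchor and for compression.
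- *Compressed online learning.* An outer learner chooses the displacements. Its potential measures the true gradients in $\ell_q$ and the compression errors in a smoothed $\ell_\infty$ norm. About $T^\star/M$ coordinates per machine suffice.
- *Decoding with data.* For $r<p$, a sketch of size about $m^{1/(2\alpha)}$ turns a guess at $\ell_r$ distance $a$ from $c$ into one at $\ell_p$ distance $a/\sqrt m$. A local pass from that point has excess risk about $\mathcal E(c)+a/\sqrt N$. Curvature then gives a new guess at $\ell_r$ distance about $(\mathcal E(c)+a/\sqrt N)^{1/2}$. Iterating brings $a^2$ down to about $\mathcal E(c)+1/N$.

### 3.2 Publishing the Model

**Corollary 1.** *Let $r=p$ and $s=d\ge2^{13}(\lambda N)^q$, with $N$ sufficiently large. If the output must be computed from the board alone, then the fast rate costs $\widetilde\Theta((\lambda N)^q)$ bits.*

The bound in Theorem 5 of Acharya et al. has two main terms, of orders $\lambda^{4q-4}N^{2q-2}m^{2q-1}$ and $(\lambda N)^q$. Corollary 1 shows that, up to logarithms, the first can be deleted and the second cannot be improved.

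**Application: Sparse Regression.** Consider the setting of their Proposition 4 with unit norm bounds. The loss is $(\langle w,x\rangle-y)^2$, with $\|x\|_q\le1$ and $|y|\le1$. The minimizer $w^\star$ over the unit $\ell_1$ ball is $s$-sparse, and the learner is given $\mathcal W=\{\|w\|_1\le\|w^\star\|_1\}$. The restricted eigenvalue condition is $\mathbb E\langle x,v\rangle^2\ge\gamma_0\|v\|_2^2$ for $v\in\mathcal W-w^\star$.

**Corollary 2.** *In this setting, a serial protocol attains expected excess risk $O_q(s/(\gamma_0N))$ with $\widetilde O(m^{q/2}+s+s/\gamma_0)$ bits, including publication of the model.*

The risk is the same as in their proposition. The communication depends on the local sample size only through logarithms.

## 4 Discussion

Theorem 1 settles the polynomial dependence on each parameter. It leaves three questions open.

- What are the exact logarithmic factors? In particular, must the cost of coordination grow with $\log d$ when $n$ is large?
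- Algorithm 2 reads all messages of the current phase. What is the cost if each machine hears only its predecessor?
- Our hard losses are a linear term plus a separable regularizer. What is the optimal cost for least squares? We do not claim that Corollary 2 is tight.

## A Basic Results

Logarithms are natural unless marked otherwise. The letter $C$ denotes a constant depending only on $q$, which may change from line to line.

### A.1 Norms and Sketches

We use $\|\varphi(x)\|_p=\|x\|_q$ and the smoothness inequality (Ball et al., 1994)
$$\|x+g\|_q^2\le\|x\|_q^2+2\langle\varphi(x),g\rangle+(q-1)\|g\|_q^2.\tag{2}$$
Let $x^{[K]}$ keep the $K$ entries of $x$ of largest magnitude and set the rest to zero. For $1\le t\le p$, each discarded entry has magnitude at most $K^{-1/t}\|x\|_t$. Hence
$$\|x-x^{[K]}\|_p\le K^{-(1/t-1/p)}\|x\|_t.\tag{3}$$

The following guarantee for CountSketch is standard (compare Jowhari et al., 2011).

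**Lemma 1.** *For $K\le d$ there is a random $\{0,\pm1\}$ matrix $S$ with $O(K\log(dN))$ rows and a seed of $O(\log^2(dN))$ bits that has the following property. For each fixed $x$, given $Sx$ to within $\zeta$ in every entry, one can compute $\hat x$ such that, with probability at least $1-N^{-2}$,*
$$\|\hat x-x\|_p\le4\|x-x^{[K]}\|_p+3d\zeta.$$

**Proof.** Let $E=\|x-x^{[K]}\|_p$ and $\tau=EK^{-1/p}$. Call a coordinate heavy if it is among the top $K$ or its magnitude exceeds $\tau$. At most $2K$ coordinates are heavy. The squares of the others sum to at most $\tau^{2-p}E^p=K\tau^2$.

Hash the coordinates pairwise independently into between $12K$ and $24K$ buckets. Sum each bucket with a separate family of pairwise independent signs, and estimate $x_j$ by its sign times its bucket sum. Another heavy coordinate lands in that bucket with probability at most $1/6$. By Chebyshev's inequality, the light coordinates contribute more than $\tau$ with probability at most $1/12$. Medians over $O(\log(dN))$ repetitions therefore give $\tilde x$ with $\|\tilde x-x\|_\infty\le\tau':=\tau+\zeta$, with the stated probability.

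Put $\hat x=\tilde x^{[K]}$. The selected coordinates contribute error at most $K^{1/p}\tau'$. Pair each unselected top-$K$ coordinate $j$ of $x$ with a selected coordinate $j'$ outside the top $K$. Then $|x_j|\le|x_{j'}|+2\tau'$, so the unselected coordinates contribute at most $E+2K^{1/p}\tau'$. ∎

### A.2 Parallel Hide-and-Seek

Split $D=s'b$ coordinates into $s'$ blocks of size $b$. For $U\subseteq[D]$, let $\mathcal D_U$ be the product distribution on $\{\pm1\}^D$ with mean $\delta$ on $U$ and mean $0$ elsewhere. Let $\theta=\{\theta_1,\dots,\theta_{s'}\}$ contain one independent uniform coordinate from each block. All machines sample from $\mathcal D_\theta$, and machine $m$ must guess each $\theta_l$.

**Lemma 2.** *Let $b\ge2^{12}$, $0<\eta\le1/2$ and $\delta^2=\eta^2/(32n\log(400m))$. If $\eta^2T\le2^{-14}D$, then after any interactive $T$-bit protocol the expected fraction of correct guesses is at most $1/2$.*

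**Proof.** Fix all coins, and have machine $m$ post its guesses. The transcript $\Pi$ then has at most $T'=T+s'\lceil\log_2b\rceil$ bits, and $\eta^2T'/D\le14\cdot2^{-14}$. Write $\Pi_U$ for its law under $\mathcal D_U$.

*Truncation.* Let $P_0$ and $P_1$ be the laws of an unbiased and a biased column in $\{\pm1\}^n$, and let $\Lambda=dP_1/dP_0$. Then
$$\delta\sum_tz_t-n\delta^2\le\log\Lambda(z)\le\delta\sum_tz_t.$$
By Hoeffding's inequality, under either law, $\delta\sum_tz_t$ is within $\eta/4$ of its mean except with probability $1/(200m)$. That mean is $0$ or $n\delta^2$, and $n\delta^2\le\eta/4$. Outside the exceptional event we therefore have $|\log\Lambda|\le\eta/2$, and so $|\Lambda-1|\le\eta$.

Set $f=(\Lambda-1)\mathbf 1\{|\Lambda-1|\le\eta\}$ and $\tilde\Lambda=1+f-\mathbb E_{P_0}f$. This is a density with values in an interval of length $2\eta$. Moreover,
$$\mathrm{TV}(\tilde\Lambda P_0,P_1)\le\mathbb E_{P_0}|\Lambda-1-f|\le\frac1{100m}.$$

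*Biasing one more coordinate.* Fix $\theta$ and $j\notin\theta$, and take expectations under $\mathcal D_\theta$. Let $X^i_j$ be column $j$ on machine $i$. Put
$$u_i=\mathbb E[\tilde\Lambda(X^i_j)\mid\Pi]-1,\qquad I_j=\sum_iI(X^i_j;\Pi).$$
Pinsker's inequality gives $V:=\sum_i\mathbb Eu_i^2\le2\eta^2I_j$.

The inputs that lead to a given transcript form a product set, so the machines' data remain independent given $\Pi$. This has two consequences. First, $\mathbb E(1+u_i)(1+u_{i'})=1$ for $i\ne i'$, and hence $\mathbb E(\sum_iu_i)^2=V$. Second, changing the law of column $j$ to $\tilde\Lambda P_0$ on every machine multiplies the law of $\Pi$ by $\prod_i(1+u_i)$.

We claim that
$$\Big(1-\prod_i(1+u_i)\Big)_+\le\Big|\sum_iu_i\Big|+4\sum_iu_i^2.$$
This is trivial if $\sum_iu_i^2>1/4$. Otherwise it follows from $\log(1+u)\ge u-u^2$ for $|u|\le1/2$. The change in total variation is thus at most $\min\{1,\sqrt V+4V\}\le3\sqrt V$. Undoing the truncation gives
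$$\mathrm{TV}(\Pi_\theta,\Pi_{\theta\cup\{j\}})\le5\eta\sqrt{I_j}+0.01.$$

*Averaging.* The columns are independent given $\theta$, so $\sum_jI_j\le T'$. Draw $j$ uniformly from $[D]$, let $l$ be its block, and obtain $\theta'$ by replacing $\theta_l$ with $j$. The pairs $(\theta,j)$ and $(\theta',\theta_l)$ have the same law, and $\theta\cup\{j\}=\theta'\cup\{\theta_l\}$. By the triangle inequality and Jensen's inequality,
$$\mathbb E\,\mathrm{TV}(\Pi_\theta,\Pi_{\theta'})\le10\eta\sqrt{T'/D}+0.02<0.32.$$
Given $(\theta',l)$, the coordinate $\theta_l$ is uniform in its block. A transcript drawn from $\Pi_{\theta'}$ therefore names it with probability $1/b$. A transcript drawn from $\Pi_\theta$ names it with probability at most $1/b+0.32<1/2$. ∎

## B Proofs from Section 2

**Proof of Theorem 2.** Set
$$t=\min\{T,\lfloor d/2^{13}\rfloor\},\qquad s'=s\wedge t,\qquad b=2^{12}\lceil t/s'\rceil,\qquad\eta^2=\frac t{4T}.$$
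Then $2^{12}t\le D\le2^{13}t\le d$, and Lemma 2 applies. Take $\delta$ from that lemma, and define
$$\nu=\tfrac12\delta D^{-1/q},\qquad h=\max\big\{4(s')^{2/r-1},\ s'\nu/\lambda\big\},\qquad a=\nu/h.$$
Let $H$ be the convex function with $H(0)=0$ whose derivative at $x$ is $hx$ clipped to $[-\frac12D^{-1/q},\frac12D^{-1/q}]$. Since $\delta\le1/2$, it equals $hx^2/2$ on $[-2a,2a]$. The loss is
$$\ell(w,z)=\sum_{j\le D}\Big(H(w_j)-\tfrac12D^{-1/q}z_jw_j\Big).$$
Let $\mathcal W$ consist of the nonnegative vectors supported on $[D]$ whose entries sum to $a$ in each block.

*Admissibility.* Each of the $D$ gradient entries has magnitude at most $D^{-1/q}$, so gradients have $\ell_q$ norm at most $1$. Points of $\mathcal W$ have $\ell_1$ norm $s'a\le\lambda$. Under $\mathcal D_\theta$, the $s'$-sparse point $w^\star=a\mathbf 1_\theta\in\mathcal W$ satisfies $\nabla L(w^\star)=0$.

Let $w\in\mathcal W$ and $v=w-w^\star$. The restriction of $v$ to block $l$ has $\ell_1$ norm $2|v_{\theta_l}|$. Therefore
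$$\|v\|_r^2\le4\Big(\sum_l|v_{\theta_l}|^r\Big)^{2/r}\le4(s')^{2/r-1}\|v\|_2^2\le h\|v\|_2^2=2\mathcal E(w).$$

*Reduction.* Given $\widehat w\in\mathbb R^d$, guess the position of its largest entry in each block. If the guess in a block is wrong, then some coordinate of that block has $|\widehat w_j-w_j^\star|\ge a/2$. The excess risk is a sum of nonnegative convex functions of single coordinates, and such a coordinate contributes at least $ha^2/8$. By Lemma 2, on average over $\theta$,
$$\mathbb E\,\mathcal E(\widehat w)\ge\frac{s'ha^2}{16}=\min\Big\{\frac{(s')^{2-2/r}\nu^2}{64},\ \frac{\lambda\nu}{16}\Big\}.$$
Finally, $t\asymp T\wedge d$, $s'\asymp s\wedge T$ and $\nu\asymp\mu$, all with absolute constants. ∎

**Proof of Proposition 1.** Use the same construction, which now has $t=s'=T$ and $b=2^{12}$, but take $\delta=1/(2\sqrt n)$. Fix all coins. A sign with mean $\delta$ has KL divergence at most $\delta^2$ from a uniform sign. Hence the board and the data of machine $m$ together carry at most $T\log2+Tn\delta^2\le T$ nats about $\theta$.

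The $\theta_l$ are independent, so the average information per block is at most $1$. By Fano's inequality, the expected fraction of correct guesses is at most $(1+\log2)/\log b<1/2$. The reduction then applies as before. If the output depends only on the board, the term $Tn\delta^2$ is absent and we may take $\delta=1/2$. ∎

**Proof of Theorem 1.** Part (a) is Theorem 3. For part (b), let $\tilde m=(c_0/A)^2m/\log(2m)$. Theorem 2 and the assumed risk bound give
$$\tilde m\,\min\big\{(s\wedge T)^{2-2/r},\ \lambda^2N\big\}\le\max\big\{T^{2/q},\ Td^{2/q-1}\big\}.$$
If the minimum on the left is at least $\sigma$, then $T\ge\min\{(\tilde m\sigma)^{q/2},\tilde m\sigma d^{1-2/q}\}$, as required.

Otherwise the minimum equals $T^{2-2/r}$ with $T<s\le d$, and we get $\tilde m\le T^{2\alpha}$. For $r=p$ this is impossible once $\tilde m>1$. For $r<p$ it gives $T\ge\tilde m^{1/(2\alpha)}$. This suffices, because $T^\star\le(m\sigma)^{q/2}\le m^{1/(2\alpha)}$. ∎

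## C Proofs from Section 3

Let $\kappa=m\sigma$ and $K=\min\{d,\lceil\kappa^{q/2}\rceil\}$. Then $m\le T^\star$ and $K\le2T^\star$. Fix a point $w^0\in\mathcal W$ known to all machines.

### C.1 The Local Pass

**Lemma 3.** *Let $u\in\mathbb R^d$ and $w\in\mathcal W$ be bounded random vectors, jointly independent of the examples used by Algorithm 1. Then*
$$\tfrac12\sqrt{n'}\;\mathbb E[L(\bar w)-L(w)]\le\mathbb E\big[\langle g,u-w\rangle-\rho\|g\|_q^4\big]+(q+1)^2\rho.\tag{4}$$
*In particular, if $\mathbb E\|u-w\|_p^2\le\rho^2$, then $\mathbb E[L(\bar w)-L(w)]\le C\rho/\sqrt{n'}$.*

**Proof.** Let $y_t=\langle\varphi(G_{t-1}),\nabla_t\rangle$. By (2), $0\le x_t\le x_{t-1}-2+2y_t$. Also $y_t^2\le\|G_{t-1}\|_q^2\le x_{t-1}-2$. Squaring the first inequality gives
$$x_t^2\le x_{t-1}^2+4(x_{t-1}-2)y_t.$$
Sum over $t$ and use the definition of $w_t$:
$$\sum_t\langle\nabla_t,w_t-u\rangle\le-\rho(n')^{-3/2}(x_{n'}^2-x_0^2)=\rho\sqrt{n'}\big((q+1)^2-\|g\|_q^4\big).$$
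Now add $\sum_t\langle\nabla_t,u-w\rangle=\sqrt{n'}\langle g,u-w\rangle$. The pair $(w_t,w)$ is independent of $z_t$. By convexity and the properties of $\bar\ell$,
$$\mathbb E\sum_t\langle\nabla_t,w_t-w\rangle\ge\tfrac{n'}2\,\mathbb E[L(\bar w)-L(w)].$$
This proves (4). The last claim follows from the inequality
$$\langle g,x\rangle\le\frac\rho2\|g\|_q^4+\frac\rho2+\frac{\|x\|_p^2}{2\rho},\tag{5}$$
which holds for every $x$. ∎

### C.2 Compressed Online Learning

Consider a phase with $M$ rounds, and set $\beta=M/\log(2d)$.

**Messages.** A machine holding $g$ sets $y=\sqrt\kappa\,g$ and $\omega=1+\|g\|_q^2$. For each $j$, let
$$\pi_j=\mathbf 1\{|y_j|>\omega\}\cdot\min\{1,\ y_j^2/(\omega\beta)\}.$$
Independently for each $j$, it sets $\tilde y_j=y_j/\pi_j$ with probability $\pi_j$, and $\tilde y_j=0$ otherwise. It rounds $\tilde y$ toward zero to an integer vector $\hat y$ and posts the nonzero entries.

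**Displacements.** Let $Y_i=-\sum_{i'\le i}\hat y^{(i')}$, where $\hat y^{(i')}$ is the message of round $i'$. Define
$$\Psi(x)=\beta\log\sum_j2\cosh(x_j/\beta),\qquad\Phi_i=\min_x\Big\{\frac{\|Y_i-x\|_q^2}{2\kappa}+\frac{\Psi(x)^2}{40(M+i)}\Big\}.$$
Let $X_i$ attain the minimum, and put $\Delta_{i+1}=\varphi\big((Y_i-X_i)/\sqrt\kappa\big)$.

**Lemma 4.** *In every round, $\sum_j\pi_j\le T^\star/\beta$. For any bounded, adaptively generated $g_1,\dots,g_M$ and any $v$ fixed before the phase,*
$$\sum_i\mathbb E\langle g_i,\Delta_i-v\rangle\le\frac12\sum_i\mathbb E\|g_i\|_q^4+C\Big(M+\|v\|_p^2+\frac M\kappa\|v\|_1^2\Big).$$

**Proof.** *Sparsity.* Since $\|g\|_q^q\le\omega^{q/2}\le\omega^{q-1}$, we have
$$\beta\sum_j\pi_j\le\omega^{1-q}\|y\|_q^q\le\kappa^{q/2}.$$
Hölder's inequality also gives $\beta\sum_j\pi_j\le\|y\|_2^2/\omega\le\kappa d^{1-2/q}$.

*Compression error.* Let $\xi=\hat y-y$, and condition on everything before the compression. We claim that
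$$|\mathbb E\xi_j|\le\omega\qquad\text{and}\qquad\mathbb Ee^{\pm\xi_j/\beta}\le e^{2\omega/\beta}.\tag{6}$$
If $\pi_j\in\{0,1\}$, then $|\xi_j|\le\omega$. Otherwise $\tilde y_j-y_j$ has mean zero, magnitude at most $\omega\beta/|y_j|\le\beta$, and variance at most $\omega\beta$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ bounds both of its exponential moments by $e^{\omega/\beta}$. Rounding changes it by at most $1\le\omega$. This proves (6).

The function $\log^2$ is increasing and concave on $[e,\infty)$, and the sum inside $\Psi$ is at least $2d>e$. By Jensen's inequality and (6),
$$\mathbb E\Psi(x-\xi)^2\le(\Psi(x)+2\omega)^2\qquad\text{for every fixed }x.$$

*One round.* Bound $\Phi_i$ by choosing $x=X_{i-1}-\xi^{(i)}$, so that $Y_i-x=Y_{i-1}-X_{i-1}-\sqrt\kappa\,g_i$. Apply (2) to the first term of the potential. For the second, use
$$\frac{(\Psi+2\omega)^2}{M+i}\le\frac{\Psi^2}{M+i-1}+4\omega^2.$$
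The result is
$$\mathbb E\Phi_i\le\mathbb E\Big[\Phi_{i-1}-\langle g_i,\Delta_i\rangle+\frac{q-1}2\|g_i\|_q^2+\frac{\omega_i^2}{10}\Big].\tag{7}$$
Also $\Phi_0\le M/40$, because $\Psi(0)=M$.

*The comparator.* We have $-\sqrt\kappa\sum_ig_i=Y_M+\sum_i\xi^{(i)}$. Write $Y_M=(Y_M-X_M)+X_M$ and use $\|X_M\|_\infty\le\Psi(X_M)$. Hölder's inequality and AM–GM give
$$\frac{\langle Y_M,v\rangle}{\sqrt\kappa}\le\Phi_M+\frac12\|v\|_p^2+\frac{20M}\kappa\|v\|_1^2.$$
By (6),
$$\frac{\mathbb E\langle\xi^{(i)},v\rangle}{\sqrt\kappa}\le\frac{\mathbb E\omega_i^2}{40}+\frac{10}\kappa\|v\|_1^2.$$
Add these bounds to the sum of (7) over $i$. The term $\Phi_M$ cancels. In each round, the terms involving the gradient total
$$\frac{q-1}2\|g_i\|_q^2+\frac{\omega_i^2}8\le\frac12\|g_i\|_q^4+C.\qquad∎$$

### C.3 Handing Off a Model

Let $J=\lceil\log_2N\rceil$.

**Lemma 5.** *Let $m_0\in[1,m]$ and $\varepsilon\ge1/(nm_0)$. Let $c\in\mathcal W$ be random, with $\mathbb E\mathcal E(c)\le\varepsilon$. Suppose that a machine can evaluate random maps $F_0,\dots,F_J:\mathcal W\to\mathcal W$ that are independent given $c$ and satisfy, for each fixed $w$,*
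$$\mathbb E\big[\|F_j(w)-c\|_p^2\mid c\big]\le\frac{C_0}{m_0}\big(\mathcal E(w)+\mathcal E(c)+\varepsilon\big),\tag{8}$$
*where $C_0$ is an absolute constant. Suppose that its examples are independent of $(c,F_0,\dots,F_J)$. Then, using at most $\lfloor n/2\rfloor$ examples, it can compute $w^J\in\mathcal W$ with*
$$\mathbb E\mathcal E(w^J)\le C\varepsilon\qquad\text{and}\qquad\mathbb E\|F_J(w^J)-c\|_p^2\le C\varepsilon/m_0.$$

**Proof.** For a constant $C_1\ge2$, set
$$a_j=C_14^{J-j}\varepsilon,\qquad n_j=n2^{j-J-2},\qquad\rho_j^2=3C_0a_{j-1}/m_0.$$
For $j=1,\dots,J$, let $u^j=F_{j-1}(w^{j-1})$. If $n_j\ge1$, obtain $w^j$ from Algorithm 1 with anchor $u^j$, scale $\rho_j$ and $\lfloor n_j\rfloor$ fresh examples. Otherwise set $w^j=u^j$. The total number of examples is at most $\sum_jn_j\le n/2$.

We show by induction that $\mathbb E\mathcal E(w^j)\le a_j$. For $j=0$ this follows from (1). Assume it for $j-1$. The map $F_{j-1}$ is independent of $w^{j-1}$ given $c$, so (8) gives $\mathbb E\|u^j-c\|_p^2\le\rho_j^2$. Hence
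$$\mathbb E\mathcal E(w^j)\le\varepsilon+C\rho_j/\sqrt{n_j}.$$
For $n_j\ge1$ this is Lemma 3 with comparator $c$. For $n_j<1$ it follows from Lipschitz continuity.

Since $1/(nm_0)\le\varepsilon$, we have $\rho_j^2/n_j\le48C_0C_18^{J-j}\varepsilon^2$. The bound above is therefore at most $(1+C\sqrt{48C_0C_1})\,4^{J-j}\varepsilon$, which is at most $a_j$ when $C_1$ is large enough. This completes the induction. One more application of (8) gives the second claim. ∎

**Lemma 6 (Handoff).** *Suppose that the leader holds $c\in\mathcal W$ with $\mathbb E\mathcal E(c)\le\varepsilon$, where $\varepsilon\ge1/N$. It can post $O(K\log^3(dN))$ bits from which each later machine computes a point $c_i$, using at most $\lfloor n/2\rfloor$ examples, so that the following holds. There is a vector $v$, depending only on $c$ and $w^\star$, such that*
$$\mathbb E\|v\|_p^2\le C\varepsilon,\qquad\mathbb E\|v\|_1^2\le C\sigma\varepsilon,\qquad\mathbb E\|c_i+v-w^\star\|_p^2\le C\varepsilon/m.$$

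**Proof.** Throughout, $\mathbb E\|c-w^\star\|_p^2\le\mathbb E\|c-w^\star\|_r^2\le2\varepsilon$. Numbers are sent to precision $\zeta=1/(dN)$. By (1), $\|c-w^0\|_\infty\le4$, so an entry of $c$ or of a sketch of $c-w^0$ takes $O(\log(dN))$ bits. Rounding contributes $O(N^{-2})$ to the squared errors below, and $N^{-2}\le\varepsilon/m$.

*Case 1: $r<p$ and $\sigma=m^{(1-1/r)/\alpha}$.* Here $\kappa^{q/2}=m^{1/(2\alpha)}$. By (3) and Hölder's inequality, every $x$ satisfies
$$\|x-x^{[K]}\|_p^2\le\|x\|_r^2/m\qquad\text{and}\qquad\|x^{[K]}\|_1^2\le2\sigma\|x\|_r^2.\tag{9}$$
The leader draws independent matrices $S_0,\dots,S_J$ from Lemma 1. It posts their seeds and the vectors $S_j(c-w^0)$. For any $w\in\mathcal W$, a machine can form $S_j(c-w)$ by linearity, decode an estimate $\hat x$ of $c-w$, and set $F_j(w)=P(w+\hat x)$.

Since $c\in\mathcal W$, projection at most doubles the distance to $c$. If decoding fails, the distance is still at most $4$. Also $\|c-w\|_r^2\le4\mathcal E(c)+4\mathcal E(w)$. Lemma 1 and (9) therefore give (8) with $m_0=m$.

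Each machine applies Lemma 5 and takes $c_i=F_J(w^J)$, so that $\mathbb E\|c_i-c\|_p^2\le C\varepsilon/m$. With $v=(w^\star-c)^{[K]}$, all three claims follow from (9).

*Case 2: $\sigma=\lambda^2N$.* The leader posts $c^{[K]}$, and every machine uses it as $c_i$. Either $K=d$, or (3) gives
$$\|c-c^{[K]}\|_p^2\le\lambda^2/\kappa=1/(mN).$$
Take $v=w^\star-c$. Then $\|v\|_1^2\le4\lambda^2\le4\sigma\varepsilon$.

*Case 3: neither of the above.* Then $\sigma=s^{2-2/r}$, $r>1$ and $s^{2\alpha}\le m$. Hence $\kappa^{q/2}=m^{q/2}s^{1-q\alpha}\ge s$, so $s\le K$. The leader posts $c^{[s]}$, and every machine uses it as $c_i$.

Take $v=w^\star-c^{[s]}$. Since $c^{[s]}$ is a best $s$-sparse approximation of $c$, we have $\|v\|_r\le2\|c-w^\star\|_r$. Since $v$ is $2s$-sparse, $\|v\|_1^2\le2\sigma\|v\|_r^2$. ∎

### C.4 The Main Guarantee

**Proof of Theorem 3.** *Initialization.* Apply Lemma 5 with $c=w^\star$, $m_0=1$, $\varepsilon=1/n$, and every $F_j$ equal to the identity. Assumption 1 gives (8). The first leader thus obtains a model with expected excess risk at most $C/n\le\varepsilon_0$.

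*One phase.* Suppose that the leader's model has expected excess risk at most $\varepsilon=\varepsilon_{k-1}$. Note that $\varepsilon\ge1/N$. Imagine that all $M$ rounds are played. Take $v$ from Lemma 6, and write the anchor $u_i=c_i+\rho\Delta_i$ in the form
$$u_i-w^\star=\rho(\Delta_i-v/\rho)+(c_i+v-w^\star).$$
Since $\rho^2=\varepsilon/M\ge\varepsilon/m$, Lemma 6 and (5) give
$$\mathbb E\langle g_i,c_i+v-w^\star\rangle\le\frac\rho2\mathbb E\|g_i\|_q^4+C\rho.$$
Lemma 6 also gives $\mathbb E\|v/\rho\|_p^2\le CM$ and $\mathbb E\|v/\rho\|_1^2\le C\kappa$. Applying Lemma 4 conditionally on $c$,
$$\rho\sum_i\mathbb E\langle g_i,\Delta_i-v/\rho\rangle\le\frac\rho2\sum_i\mathbb E\|g_i\|_q^4+C\rho M.$$
Now sum (4) over the rounds, with $w=w^\star$ and $n'=\lceil n/2\rceil$. The quartic terms cancel, leaving
$$\frac1M\sum_i\mathbb E\mathcal E(\bar w_i)\le\frac{C\rho}{\sqrt n}=C\sqrt{\frac{\varepsilon_{k-1}}{nM}}=\frac{2C\sqrt{C_\star}}{n2^k}.$$
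The constant $C$ does not depend on $C_\star$, so this is at most $\varepsilon_k$ when $C_\star\ge4C^2$.

The machines hold i.i.d. data and $I$ is independent and uniform. The left side is therefore the expected excess risk of the new leader's model. After the last phase, this risk is at most $2C_\star/N$.

*Communication.* Since $\|g_i\|_q\le\sqrt n$, each entry of $\hat y$ has magnitude at most $\max\{\beta,\sqrt{\kappa n}\}$. An entry and its index thus take $O(\log(dN))$ bits.

By Lemma 4 and a Chernoff bound, a message has more than $6T^\star/\beta+2\log_2N$ nonzero entries with probability at most $N^{-2}$. Replace any such message by zero. This changes the execution with probability at most $1/N$, so by (1) it adds at most $2/N$ to the expected risk. All message lengths can now be fixed in advance.

The gradient messages of a phase take $O(T^\star\log^2(dN))$ bits, and its handoff takes $O(T^\star\log^3(dN))$ bits. There are at most $\log_2m$ phases. ∎

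**Proof of Corollary 1.** Run Algorithm 2, for which $T^\star\le(\lambda^2Nm)^{q/2}\le(\lambda N)^q$. Machine $m$ then posts the $\lceil(\lambda N)^q\rceil$ largest entries of $\widehat w$, and the server projects this vector onto $\mathcal W$. By (3), the result is within $O(1/N)$ of $\widehat w$ in $\ell_p$, which preserves the rate.

Conversely, if $T\le(\lambda N)^q$, then Proposition 1 gives excess risk at least $c_0\min\{1,\lambda T^{-1/q}\}$. Risk $O(1/N)$ therefore requires $T=\Omega((\lambda N)^q)$. ∎

**Proof of Corollary 2.** Let $S$ be the support of $w^\star$, let $w\in\mathcal W$, and put $v=w-w^\star$. The constraint gives $\|v_{S^c}\|_1\le\|v_S\|_1$, so $\|v\|_1^2\le4s\|v\|_2^2$. By first-order optimality,
$$\mathcal E(w)\ge\gamma_0\|v\|_2^2\ge\frac{\gamma_0}{4s}\|v\|_1^2.$$
Gradients have $\ell_q$ norm at most $4$. Apply Theorem 1(a) with $r=1$ and $\gamma=\gamma_0/(2s)$, enlarging $B$ if necessary so that $\lambda^2N\ge1$. Then $\sigma=1$, and machine $m$ obtains the claimed risk with $\widetilde O(m^{q/2})$ bits.

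To publish the model, it sends $\widehat w^{[s]}$ and sparsifies the remainder $v'=\widehat w-\widehat w^{[s]}$ by Maurey's method, as Acharya et al. do. That is, it averages $t=\lceil s/\gamma_0\rceil$ independent vectors $\|v'\|_1\operatorname{sgn}(v'_j)e_j$, where $j$ is drawn with probability proportional to $|v'_j|$.

This estimate of $v'$ is unbiased, the risk is quadratic, and $\|x\|_\infty\le1$. The expected risk therefore increases by at most
$$\frac{\|v'\|_1^2}t\le\frac{\|\widehat w-w^\star\|_1^2}t\le4\,\mathcal E(\widehat w).$$
At precision $1/(dN)$, the message takes $\widetilde O(s+t)$ bits. ∎
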